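# How Much Does Joint $c$-Dependence Add to Marginal $c$-Dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masten, Poirier, and Ren (2025) relax unconfoundedness of a binary treatment in two ways. Marginal $c$-dependence bounds the treatment probability given one potential outcome at a time, and joint $c$-dependence bounds it given both. We determine how far the joint assumption can tighten bounds on the expectation of a function of both potential outcomes. For any data, any bound functions, and any suitably integrable function, the marginal interval is at most three times as long as the joint interval. Under the odds-ratio bounds of Tan (2006) it is at most twice as long. Neither constant can be lowered. For Tan's bounds with propensity score one half, we find the exact worst-case ratio at every sensitivity level $\Lambda>1$, and it always exceeds $1.82$. For functions with values in $[0,1]$, we give the largest possible movement of an endpoint in closed form. Its supremum is $3-2\sqrt2$ in general and $1/8$ under Tan's bounds.

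## 1 Introduction

A sensitivity analysis for unconfoundedness must say what treatment is allowed to depend on. Masten, Poirier, and Ren (2025), hereafter MPR, distinguish two choices. *Marginal $c$-dependence* restricts selection on each potential outcome separately. *Joint $c$-dependence* restricts selection on the pair, and it is what a researcher assumes when she bounds the influence of an unobserved confounder on treatment.

MPR prove that the two choices give the same bounds on monotonic parameters that do not involve the copula of the potential outcomes. For parameters that do, they work with the marginal assumption, because it leaves the copula free. The resulting bounds are valid under the joint assumption but need not be sharp. How much can be lost by reporting them?

We answer this question for parameters of the form $\mathbb E[g(Y_1,Y_0,W)]$, in two senses. The first is relative. Each endpoint of the marginal interval lies within one joint-interval length of the corresponding joint endpoint, and under Tan's bounds the two distances sum to at most one such length. Our examples show that, up to closure, no other restriction holds across all data, functions $g$, and sensitivity levels. The second is absolute. For each propensity score and pair of bound functions, we compute the largest total variation distance between the two identified sets.

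The table collects the constants. Each entry is an exact supremum over everything its row leaves unspecified.

| Bound functions | Ratio of interval lengths | Movement of an endpoint, $0\le g\le1$ |
|---|---|---|
| General | $3$ | $3-2\sqrt2$ |
| Additive (Masten and Poirier 2018) | $3$ | $1/8$ |
| Odds ratio (Tan 2006) | $2$ | $1/8$ |
| Odds ratio $\Lambda$, propensity score $1/2$ | $2-\dfrac{\Lambda-1}{\Lambda(\Lambda+1)}$ | $\dfrac{\Lambda-1}{(\Lambda+1)^2}$ |

Sections 2 and 3 describe the parameters and the assumptions. Section 4 treats arbitrary bound functions, section 5 treats the two leading special cases, and section 6 concludes. Proofs are in the appendices.

### Related Literature

The closest work is MPR. Their Theorem 1 shows that their extremal marginal distributions can be combined with any conditional copula under marginal $c$-dependence. Their Theorem 2 exhibits one compatible copula under joint $c$-dependence. Their class contains the marginal sensitivity model of Tan (2006) and the conditional $c$-dependence of Masten and Poirier (2018). Dorn and Guo (2023) and Dorn, Guo, and Kallus (2024) derive sharp bounds on average effects under Tan's model with a latent confounder. Our two-type description of the joint model follows the binary confounders in the constructions of Dorn and Guo.

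More recently, Wang (2026) adopts the marginal assumption for transported quantile effects and remarks that the joint one is generally narrower. Qi and Xiong (2026) impose the joint assumption on binary outcomes observed in several environments, and ask when separately sharp bounds on means can be combined. We know of no published bound on the gap between the two assumptions for general copula-dependent expectations.

Such expectations have a long history under random assignment or unconfoundedness. See Heckman, Smith, and Clements (1997), Fan and Park (2010), Fan, Guerre, and Zhu (2017), and Ji, Lei, and Spector (2023).

Three tools come from elsewhere. Lemma 1(iii) is the elementary half of Kantorovich duality. Lemma 2 applies the belief-splitting argument of Aumann and Maschler (1995). Finally, the two latent propensity scores are conditional probabilities of the same event, so they are coherent opinions in the sense of Dawid, DeGroot, and Mortera (1995). Burdzy and Pitman (2020) study how much such opinions can disagree, and Theorem 3 turns a disagreement bound of this kind into a distance between identified sets.

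#### Notation

For a finite measure $m$ on $\mathbb R^2$ with coordinates $(y_1,y_0)$, we write $m^1$ and $m^0$ for its marginals. The total mass of a nonnegative measure is $|m|$. Inequalities between measures hold set by set. The total variation distance between probability measures is $\sup_A|m(A)-m'(A)|$.

## 2 Setup and Target Parameters

Treatment is $X\in\{0,1\}$, the real-valued potential outcomes are $(Y_1,Y_0)$, and $W$ is a vector of covariates. The researcher knows the distribution of $(Y,X,W)$, where $Y=XY_1+(1-X)Y_0$. Write $p(w)=\mathbb P(X=1\mid W=w)$ and $q(w)=1-p(w)$. Outcomes may be discrete, continuous, or mixed.

For a law $m$ of $(Y_1,Y_0,W)$ and a Borel function $g$, the target parameter is
$$\theta_g(m)=\int g\,dm .$$

**Example 1 (Probabilities).** Indicator functions give the joint cdf of $(Y_1,Y_0)$ and the cdf of $Y_1-Y_0$.

**Example 2 (Heterogeneity).** The function $(y_1-y_0)^2$ gives the second moment of the treatment effect. The function $\max\{y_1,y_0\}$ gives average welfare when every unit receives its better treatment.

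**Example 3 (Counterfactual utilities).** With a binary outcome, $g$ assigns a payoff to each of the four response types. This covers the benefit functions of Li and Pearl (2019) and the asymmetric utilities of Ben-Michael, Imai, and Jiang (2024).

## 3 Two Relaxations of Unconfoundedness

Fix measurable *bound functions* with $0<\ell(w)\le p(w)\le u(w)<1$. MPR denote them by $\underline c$ and $\overline c$.

**Assumption 1 (Marginal $c$-dependence).** For $x\in\{0,1\}$, $\mathbb P(X=1\mid Y_x,W)\in[\ell(W),u(W)]$ almost surely.

**Assumption 2 (Joint $c$-dependence).** $\mathbb P(X=1\mid Y_1,Y_0,W)\in[\ell(W),u(W)]$ almost surely.

Suppose treatment is unconfounded given $(U,W)$ for some latent $U$, with $\mathbb P(X=1\mid U,W)\in[\ell(W),u(W)]$. Then Assumption 2 holds by iterated expectations. The converse follows by taking $U=(Y_1,Y_0)$.

Two choices of bound functions are standard. The *odds-ratio bounds* with parameter $\Lambda>1$ are
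$$\ell=\frac{p}{p+q\Lambda},\qquad u=\frac{p\Lambda}{q+p\Lambda}.\tag{1}$$
They turn Assumptions 1 and 2 into the marginal and joint sensitivity models. The *additive bounds* are
$$\ell=p-c,\qquad u=p+c,\qquad\text{where }0<c<\min\{p(w),q(w)\}\text{ for all }w.\tag{2}$$
They turn Assumption 1 into conditional $c$-dependence.

**Definition 1 (Identified sets).** $\mathcal M$ is the set of laws of $(Y_1,Y_0,W)$ induced by distributions of $(Y_1,Y_0,X,W)$ that reproduce the data and satisfy Assumption 1. $\mathcal J$ is defined in the same way from Assumption 2.

Both sets are convex, and $\mathcal J\subseteq\mathcal M$. We assume throughout that $\sup_{m\in\mathcal M}\int|g|\,dm<\infty$. This holds for bounded $g$. It holds in Example 2 when $\mathbb E[Y^2]<\infty$ and the bound functions stay away from $0$ and $1$.

The identified sets $\theta_g(\mathcal M)$ and $\theta_g(\mathcal J)$ are then nested intervals. Denote their endpoints by
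$$\underline\theta^M\le\underline\theta^J\le\overline\theta^J\le\overline\theta^M$$
and their lengths by $L^M$ and $L^J$.

**Definition 2 (Overshoots).** When $L^J>0$, the lower and upper overshoots are
$$\alpha=\frac{\underline\theta^J-\underline\theta^M}{L^J},\qquad\beta=\frac{\overline\theta^M-\overline\theta^J}{L^J}.$$

The pair $(\alpha,\beta)$ records the position of one interval inside the other, and $L^M/L^J=1+\alpha+\beta$.

## 4 General Comparison Results

### 4.1 Relative Improvements

Our first result says that every law allowed by the marginal assumption is the reflection of one jointly allowed law through another.

**Theorem 1.** Fix any distribution of the data and any bound functions. For every $m\in\mathcal M$ there is $R\in\mathcal J$ with $(m+R)/2\in\mathcal J$. Consequently,
$$\underline\theta^J-\underline\theta^M\le L^J,\qquad\overline\theta^M-\overline\theta^J\le L^J,\qquad L^M\le3L^J,$$
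and the midpoint of the marginal interval lies in $[\underline\theta^J,\overline\theta^J]$.

The constant does not depend on the number of outcome values, the strength of confounding, or the degree of overlap. A researcher who has computed only the marginal interval knows that the joint assumption keeps at least a third of it, and cannot move either endpoint past its midpoint.

The proof gives each unit two latent propensity scores in $\{\ell,u\}$, one for each potential outcome. Joint $c$-dependence needs a single score. We give treated units the larger score and untreated units the smaller one, which distorts the implied distribution of the data. We then build a law $R\in\mathcal J$ in which exchanging the scores of two subpopulations produces exactly the opposite distortion.

The next result shows that these inequalities cannot be improved, separately or together.

**Theorem 2.** Fix $(\alpha_0,\beta_0)\in[0,1]^2$ and $p\in(0,1)$. There is a sequence of bound functions, data distributions, and functions $g$, with a binary outcome, no covariates, and propensity score $p$, along which $(\alpha,\beta)\to(\alpha_0,\beta_0)$. There is also such a sequence with additive bounds, along which the propensity score tends to one.

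Taking $\alpha_0=\beta_0=1$, the joint assumption removes both outer thirds of the marginal interval in the limit. Both sequences have $u\to1$.

### 4.2 Absolute Improvements

Suppressing $w$ on the right, define
$$\Delta(w)=\min\big\{\,p-\ell,\;\;u-p,\;\;\ell(u-p)+(1-u)(p-\ell)\,\big\}.$$

**Theorem 3.** Fix the distribution of $(X,W)$ and the bound functions.

1. For any distribution of $Y$ given $(X,W)$, every $m\in\mathcal M$ is within total variation distance $\mathbb E[\Delta(W)]$ of an element of $\mathcal J$. Hence, if $0\le g\le1$, both $\overline\theta^M-\overline\theta^J$ and $\underline\theta^J-\underline\theta^M$ are at most $\mathbb E[\Delta(W)]$.
2. There are a distribution of a binary outcome and a function $0\le g\le1$ for which $\overline\theta^M-\overline\theta^J=\mathbb E[\Delta(W)]$.
3. The supremum of $\Delta$ over $0<\ell\le p\le u<1$ is $3-2\sqrt2\approx0.172$.

The function $\Delta$ vanishes under unconfoundedness, and it vanishes again as $(\ell,u)\to(0,1)$. In absolute terms, the choice between the two assumptions can matter most at intermediate levels of confounding.

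## 5 Two Special Cases

### 5.1 The Marginal Sensitivity Model

Under odds-ratio bounds the two overshoots cannot both be large.

**Theorem 4.** Let the bound functions be given by (1).

1. For any distribution of the data, $L^M\le2L^J$.
2. If $p(w)=1/2$ for all $w$, then $L^M\le\rho(\Lambda)L^J$, where
$$\rho(\Lambda)=2-\frac{\Lambda-1}{\Lambda(\Lambda+1)}.$$
3. The function in Theorem 3 is
$$\Delta=\frac{pq(\Lambda-1)}{(p+q\Lambda)(q+p\Lambda)}\le\frac{\Lambda-1}{(\Lambda+1)^2}\le\frac18 .$$
The first inequality is an equality at $p=1/2$, and the second at $\Lambda=3$.

One example attains $\rho(\Lambda)$ at every $\Lambda$. There are no covariates and $p=1/2$, so $\ell=1/(1+\Lambda)$ and $u=1-\ell$. In both treatment groups, $Y$ takes the values $-1,0,1$ with probabilities $\ell/2,\,u,\,\ell/2$. The function $g$ is:

| | $y_0=-1$ | $y_0=0$ | $y_0=1$ |
|---|---|---|---|
| $y_1=-1$ | $u$ | $\ell u$ | $\ell$ |
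| $y_1=0$ | $\ell u$ | $0$ | $\ell u$ |
| $y_1=1$ | $\ell$ | $\ell u$ | $u$ |

**Theorem 5.**

1. In this example, $[\underline\theta^J,\overline\theta^J]=[\ell^2,\ell u]$, which is also the identified set under unconfoundedness. The overshoots are $\alpha=\ell^2/u$ and $\beta=u$, and $L^M=\rho(\Lambda)L^J$.
2. For the same data and the same $g$, the upper bound under the marginal sensitivity model with any parameter $\Lambda'>1$ exceeds $\ell u$.
3. Under (1), as $\Lambda$, the data, and $g$ vary, the closure of the set of pairs $(\alpha,\beta)$ is the triangle $\{\alpha\ge0,\ \beta\ge0,\ \alpha+\beta\le1\}$.

The function $\rho$ tends to $2$ as $\Lambda\to1$ and as $\Lambda\to\infty$. Its minimum, at $\Lambda=1+\sqrt2$, is $2\sqrt2-1\approx1.83$. So at every sensitivity level there is a parameter whose interval the joint assumption shortens by more than 45 percent.

Part 2 shows that no similar constant exists for breakdown points. The conclusion $\theta_g\le\ell u$ survives the joint model up to $\Lambda$, which can be arbitrarily large. It fails under the marginal model at every $\Lambda'>1$.

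### 5.2 Conditional $c$-dependence

**Proposition 1.** Let the bound functions be given by (2). Then $\Delta=c(1-2c)\le1/8$, with equality at $c=1/4$. For any distribution of the data,
$$L^M\le\Big(2+2\sup_w\max\big\{|p(w)-\tfrac12|-c,\,0\big\}\Big)L^J .$$

By Theorems 2, 4, and 5, the two standard relaxations have different worst-case ratios: three for additive bounds and two for odds-ratio bounds. Proposition 1 shows that additive bounds approach three only when some propensity scores are extreme.

## 6 Conclusion

For expectations of functions of both potential outcomes, joint $c$-dependence can remove up to two thirds of the marginal interval, and up to one half under odds-ratio bounds. For functions with values in $[0,1]$, it can move an endpoint by $\mathbb E[\Delta(W)]$ and no more.

These are worst cases over $g$, and our extremal functions depend on the bound functions. For a particular parameter the gap can be smaller or zero. Two questions remain. We found the exact ratio at fixed $(\ell,p,u)$ only for symmetric bounds at $p=1/2$. We also do not know whether Theorem 1 has an analogue for relaxations that bound a moment of the latent propensity score instead of its range.

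## Appendix A: Notation and Preliminary Lemmas

We work conditionally on $W=w$ and drop $w$. The constructions use only Radon–Nikodym derivatives, marginals, products, positive parts, and normalizations. All of these can be chosen measurably in $w$, so the resulting kernels can be integrated against the law of $W$.

The data are the measures $N_x=\mathbb P(Y\in\cdot\,,X=x)$, and we write $N=(N_1,N_0)$. A distribution of $(Y_1,Y_0,X)$ is a pair
$$T=\mathbb P((Y_1,Y_0)\in\cdot\,,X=1),\qquad C=\mathbb P((Y_1,Y_0)\in\cdot\,,X=0),$$
with $m=T+C$. It reproduces the data when $T^1=N_1$ and $C^0=N_0$. Assumption 1 says that $\ell m^x\le T^x\le um^x$ for both $x$. Assumption 2 says that $\ell m\le T\le um$.

If $p\in\{\ell,u\}$, Assumption 1 forces $T^x=pm^x$. The pair $(pm,qm)$ then reproduces the data, so $m\in\mathcal J$. At such $w$ we have $\mathcal M=\mathcal J$ and $\Delta=0$, and Theorems 1 and 3 are immediate. From now on $\ell<p<u$. Put
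$$\delta=u-\ell,\qquad\pi_u=\frac{p-\ell}{\delta},\qquad\pi_\ell=\frac{u-p}{\delta},\qquad\tau_1=\frac{u\pi_u}{p},\qquad\tau_0=\frac{(1-u)\pi_u}{q}.$$
Then $\pi_u+\pi_\ell=1$ and $u\pi_u+\ell\pi_\ell=p$. In terms of the conditional laws $P_1=T/p$ and $P_0=C/q$, Assumption 1 reads
$$\frac{1-\tau_1}{1-\tau_0}\,P_0^x\le P_1^x\le\frac{\tau_1}{\tau_0}\,P_0^x,\qquad x\in\{0,1\}.\tag{3}$$
Under (1), the two constants in (3) are $1/\Lambda$ and $\Lambda$.

An *allocation* is a pair $(h,k)$ of finite nonnegative measures on $\mathbb R^2$. It describes units treated with probability $u$ and $\ell$, respectively. The data it generates are
$$D(h,k)=\big(uh^1+\ell k^1,\;(1-u)h^0+(1-\ell)k^0\big).$$
We repeatedly use that two measures on $\mathbb R$ with equal mass are the marginals of a measure on $\mathbb R^2$, namely their normalized product.

**Lemma 1.**

(i) $\mathcal J=\{h+k:D(h,k)=N\}$. Any such allocation has $|h|=\pi_u$ and $|k|=\pi_\ell$.

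(ii) Let $r>0$. If $D(h,k)\le rN$, $|h|\le r\pi_u$, and $|k|\le r\pi_\ell$, then some allocation $(h',k')$ has $D(h',k')=rN-D(h,k)$.

(iii) Let $\varphi$ be bounded. If $g(y_1,y_0)\le e\varphi(y_1)+(1-e)\varphi(y_0)$ for both $e\in\{\ell,u\}$, then $\overline\theta^J\le\mathbb E[\varphi(Y)]$. If the reverse inequalities hold, then $\underline\theta^J\ge\mathbb E[\varphi(Y)]$.

*Proof.* (i) Given $(h,k)$, set $T=uh+\ell k$ and $C=(1-u)h+(1-\ell)k$. Conversely, given $(T,C)$ satisfying Assumption 2, set $h=(T-\ell m)/\delta$ and $k=(um-T)/\delta$. The masses follow from $|h|+|k|=1$ and $u|h|+\ell|k|=p$.

(ii) Let $(\nu_1,\nu_0)=rN-D(h,k)$, $a=r\pi_u-|h|$, and $b=r\pi_\ell-|k|$. Then $|\nu_1|=ua+\ell b$ and $|\nu_0|=(1-u)a+(1-\ell)b$. If $a=b=0$, take $h'=k'=0$. Otherwise let $\nu=(\nu_1/|\nu_1|)\otimes(\nu_0/|\nu_0|)$ and take $(h',k')=(a\nu,b\nu)$.

(iii) Integrate the inequality with $e=u$ against $h$, integrate the one with $e=\ell$ against $k$, and add. ∎

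**Lemma 2.** Under Assumption 1, the probability space can be extended to carry $V_1,V_0\in\{\ell,u\}$ with $\mathbb P(X=1\mid Y_x,V_x)=V_x$ for both $x$. These variables satisfy $\mathbb P(V_x=u)=\pi_u$ and
$$N_1=\mathbb E[V_1\mathbf 1(Y_1\in\cdot)],\qquad N_0=\mathbb E[(1-V_0)\mathbf 1(Y_0\in\cdot)].\tag{4}$$
Moreover, $d_j:=\mathbb P(V_1<V_0,X=j)$ equals $\mathbb P(V_1>V_0,X=j)$, and
$$d_1\le\min\{u\pi_u,\ \ell\pi_\ell\},\qquad d_0\le\min\{(1-u)\pi_u,\ (1-\ell)\pi_\ell\}.\tag{5}$$

*Proof.* Let $e_x=\mathbb P(X=1\mid Y_x)\in[\ell,u]$. Given $(Y_1,Y_0,X)$, draw $V_1$ and $V_0$ independently, setting $V_x=u$ with probability
$$\frac{u(e_x-\ell)}{\delta e_x}\ \text{ if }X=1,\qquad\frac{(1-u)(e_x-\ell)}{\delta(1-e_x)}\ \text{ if }X=0.$$
Both numbers lie in $[0,1]$. Given $Y_x$, the pair $(V_x,X)$ then takes the values $(u,1),(u,0),(\ell,1),(\ell,0)$ with probabilities
$$\frac{u(e_x-\ell)}{\delta},\quad\frac{(1-u)(e_x-\ell)}{\delta},\quad\frac{\ell(u-e_x)}{\delta},\quad\frac{(1-\ell)(u-e_x)}{\delta}.$$
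This gives $\mathbb P(X=1\mid Y_x,V_x)=V_x$, and hence (4).

Since $\mathbb E[e_x]=p$, the unconditional probabilities are $u\pi_u$, $(1-u)\pi_u$, $\ell\pi_\ell$, and $(1-\ell)\pi_\ell$, for both $x$. So $(V_1,X)$ and $(V_0,X)$ have the same law, which gives the two expressions for $d_j$. The event $\{V_1<V_0\}$ requires both $V_0=u$ and $V_1=\ell$, which gives (5). ∎

We now merge the two scores. Fix $\xi\in[0,1]$. If $X=0$, let $V=\min\{V_1,V_0\}$. If $X=1$, use an independent coin to set $V=\min\{V_1,V_0\}$ with probability $\xi$ and $V=\max\{V_1,V_0\}$ otherwise. Define
$$h=\mathbb P((Y_1,Y_0)\in\cdot\,,V=u),\qquad k=\mathbb P((Y_1,Y_0)\in\cdot\,,V=\ell),$$
$$a_x=\mathbb P(Y_x\in\cdot\,,V>V_x),\qquad b_x=\mathbb P(Y_x\in\cdot\,,V<V_x).$$

**Lemma 3.** We have $h+k=m$ and
$$D(h,k)=N+\delta\,(a_1-b_1,\;b_0-a_0).\tag{6}$$
For both $x$,
$$|a_x|=(1-\xi)d_1,\qquad|b_x|=d_0+\xi d_1,\qquad|h|=\pi_u+|a_x|-|b_x|.$$
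Finally, $a_x\le s_xN_x$ and $b_x\le t_xN_x$, where
$$s_1=1-\xi,\quad t_1=\xi+\frac{1-u}{u},\quad s_0=\frac{(1-\xi)\ell}{1-\ell},\quad t_0=1+\frac{\xi u}{1-u}.$$

*Proof.* The components of $D(h,k)$ are $\mathbb E[V\mathbf 1(Y_1\in\cdot)]$ and $\mathbb E[(1-V)\mathbf 1(Y_0\in\cdot)]$. Subtracting (4) gives (6). By construction,
$$a_x=(1-\xi)\,\mathbb P(Y_x\in\cdot\,,V_x<V_{1-x},X=1),$$
$$b_x=\mathbb P(Y_x\in\cdot\,,V_x>V_{1-x},X=0)+\xi\,\mathbb P(Y_x\in\cdot\,,V_x>V_{1-x},X=1).$$
These formulas and $\mathbb P(V_x=u)=\pi_u$ give the masses.

For the last claim, note that $V_x=\ell$ on the event defining $a_x$, and $V_x=u$ on the events defining $b_x$. Terms with $X=x$ are bounded using $\mathbb P(Y_x\in\cdot\,,X=x)=N_x$. Terms with $X=1-x$ are first converted by the identity
$$(1-v)\,\mathbb P(Y_x\in\cdot\,,V_x=v,X=1)=v\,\mathbb P(Y_x\in\cdot\,,V_x=v,X=0),\qquad v\in\{\ell,u\},$$
which follows from Lemma 2. ∎

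We will need two combinations of these constants:
$$\lambda_1(\xi):=us_1+\ell t_1=1-\frac{(1-u)\delta}{u}-\xi\delta,$$
$$\lambda_0(\xi):=(1-u)s_0+(1-\ell)t_0=1-\frac{\ell\delta}{1-\ell}+\xi\left[\frac{u(1-\ell)}{1-u}-\frac{\ell(1-u)}{1-\ell}\right].$$
Both are less than one at $\xi=0$.

## Appendix B: Proofs for Section 4

**Proof of Theorem 1.** Apply Lemma 3 with $\xi=0$. Let $A$ have marginals $(a_1,a_0)$ and let $B$ have marginals $(b_1,b_0)$. Then
$$D(A,B)\le\big(\lambda_1(0)N_1,\ \lambda_0(0)N_0\big)\le N,\qquad|A|=d_1\le\pi_u,\qquad|B|=d_0\le\pi_\ell .$$
Lemma 1(ii) gives $(h',k')$ with $D(A+h',B+k')=N$. So $R=A+B+h'+k'$ belongs to $\mathcal J$.

Exchanging the scores of $A$ and $B$ gives
$$D(B+h',A+k')=N-\delta\,(a_1-b_1,\;b_0-a_0).$$
Adding (6) yields $D(h+B+h',\,k+A+k')=2N$. By Lemma 1(i), $Q=(m+R)/2$ belongs to $\mathcal J$.

Therefore $\theta_g(m)=2\theta_g(Q)-\theta_g(R)$ lies in $[\underline\theta^J-L^J,\ \overline\theta^J+L^J]$, which proves the three inequalities. For the midpoint,
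$$\underline\theta^M+\overline\theta^M\le\underline\theta^J+\overline\theta^J+L^J=2\overline\theta^J,$$
and the lower bound is symmetric. ∎

**Proof of Theorem 2.** We use bounds for which $q/p$ stays bounded and
$$\tau_0\le\tfrac12\le\tau_1,\qquad\tau_1\to\tfrac12,\qquad\tau_0\to0.$$
For fixed $p$, any $0<\tau_0<\tau_1<1$ is obtained from
$$u=\frac{p\tau_1}{p\tau_1+q\tau_0},\qquad\ell=\frac{p(1-\tau_1)}{p(1-\tau_1)+q(1-\tau_0)}.$$
For additive bounds, take $u=1-\varepsilon^2$, $\ell=1-\varepsilon$, and $p=(u+\ell)/2$, with $\varepsilon\downarrow0$. Then $\tau_1=u/(u+\ell)$ and $\tau_0=\varepsilon/(1+\varepsilon)$.

Let $Y$ be binary, with $\mathbb P(Y=1\mid X=1)=1/2$ and $\mathbb P(Y=1\mid X=0)=\tau_0$. Let
$$g(y_1,y_0)=\frac{y_1-p/2}{q}+\frac2p\,y_0\big(\beta_0y_1-\alpha_0(1-y_1)\big).$$
Write $z=P_0(Y_1=1)$ and $P_1(i,j)=P_1(Y_1=i,Y_0=j)$. Untreated units contribute at most $2q\tau_0/p$ in absolute value to the mean of the second term. So, uniformly over distributions that reproduce the data,
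$$\theta_g=z+2\beta_0P_1(1,1)-2\alpha_0P_1(0,1)+o(1).\tag{7}$$

*The joint interval.* By the proof of Lemma 1(i), Assumption 2 holds exactly when $P_x=\tau_xH+(1-\tau_x)K$ for both $x$ and some probability measures $H$ and $K$. Since $\tau_0\to0$, we have $K(Y_1=1)=z+o(1)$ and $K(Y_0=1)=o(1)$. It follows that
$$P_1(1,0)\ge\tfrac z2-o(1),\qquad P_1(0,0)\ge\tfrac{1-z}2-o(1).$$
Because $P_1(Y_1=1)=1/2$, this gives $P_1(1,1)\le(1-z)/2+o(1)$ and $P_1(0,1)\le z/2+o(1)$. By (7),
$$(1-\alpha_0)z-o(1)\le\theta_g\le z+\beta_0(1-z)+o(1).$$
So $\theta_g\in[-o(1),1+o(1)]$.

To attain the endpoints, fix $j\in\{0,1\}$. Let $Y_1=j$ under $K$. Under $H$, let $Y_1$ be Bernoulli with mean $(1/2-(1-\tau_1)j)/\tau_1$, which lies in $[0,1]$. Under both, let $Y_0$ be an independent Bernoulli$(\tau_0)$ variable. This distribution reproduces the data and has $\theta_g=j+o(1)$. Hence the joint endpoints converge to $0$ and $1$.

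*The marginal interval.* By (3), $P_1(Y_0=1)\le\tau_1$. So (7) gives $\theta_g\in[-\alpha_0-o(1),\ 1+\beta_0+o(1)]$.

Take the distribution above with $j=1$, and reset $Y_0=Y_1$ among the treated. This leaves the data and the condition on $Y_1$ unchanged. It makes $P_1^0$ Bernoulli$(1/2)$, which satisfies (3) because $\tau_0\le1/2\le\tau_1$. Now $\theta_g=1+\beta_0+o(1)$. Taking $j=0$ and resetting $Y_0=1-Y_1$ among the treated gives $\theta_g=-\alpha_0+o(1)$. Hence the marginal endpoints converge to $-\alpha_0$ and $1+\beta_0$. ∎

**Proof of Theorem 3.** The two upper bounds in (5), added and multiplied by $\delta$, give
$$\min\{u(p-\ell),\,\ell(u-p)\}+\min\{(1-u)(p-\ell),\,(1-\ell)(u-p)\}=\Delta.\tag{8}$$
To verify the equality, expand the left side as a minimum of four sums. Three of them define $\Delta$. The fourth is $u(p-\ell)+(1-\ell)(u-p)$, which is at least $\min\{p-\ell,u-p\}$.

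*Part 1.* Given $m\in\mathcal M$ and the variables of Lemma 2, set
$$T'=\mathbb E[V_1\mathbf 1((Y_1,Y_0)\in\cdot)],\qquad C'=\mathbb E[(1-V_0)\mathbf 1((Y_1,Y_0)\in\cdot)].$$
By (4), this pair reproduces the data. It satisfies Assumption 2 because
$$\frac{\ell}{1-\ell}\le\frac{V_1}{1-V_0}\le\frac{u}{1-u}.$$
So $m'=T'+C'\in\mathcal J$. For $0\le g\le1$,
$$|\theta_g(m')-\theta_g(m)|=\big|\mathbb E[g\cdot(V_1-V_0)]\big|\le\delta(d_1+d_0)\le\Delta.$$
Integrating over $W$ proves part 1.

*Part 2.* Draw $X$ with mean $p$. Given $X=j$, let $V_1,V_0\in\{\ell,u\}$ each equal $u$ with probability $\tau_j$, and couple them countermonotonically. Then $\mathbb P(X=1\mid V_x)=V_x$, and both inequalities in (5) are equalities.

Set $Y_1=\mathbf 1(V_1=\ell)$ and $Y_0=\mathbf 1(V_0=u)$. Assumption 1 holds, and the implied data satisfy $\mathbb E[Y]=\ell\,\mathbb E[Y_1]+(1-u)\mathbb E[Y_0]$. On $\{0,1\}^2$ define
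$$g(y_1,y_0)=\ell y_1+(1-u)y_0+\delta y_1y_0=\min_{e\in\{\ell,u\}}\{ey_1+(1-e)y_0\}\in[0,1].$$
Lemma 1(iii) gives $\overline\theta^J\le\mathbb E[Y]$. By (8), the distribution just constructed has
$$\theta_g=\mathbb E[Y]+\delta\,\mathbb P(V_1<V_0)=\mathbb E[Y]+\Delta.$$
Integrate over $W$ and combine with part 1.

*Part 3.* Let $a\le b$ be the numbers $p-\ell$ and $u-p$ in increasing order. Then
$$\ell(u-p)+(1-u)(p-\ell)\le b(1-a-b)\le(1-a)^2/4.$$
So $\Delta\le\min\{a,(1-a)^2/4\}\le3-2\sqrt2$. This value is approached at $p=\sqrt2-1$ and $u=2-\sqrt2$ as $\ell\downarrow0$. ∎

## Appendix C: Proofs for Section 5

To control the sum of the overshoots, we add one and the same measure to two different elements of $\mathcal M$.

**Lemma 4.** Suppose $\xi\in[0,1]$ and $\kappa>0$ satisfy
$$\max\{\lambda_1(\xi),\lambda_0(\xi)\}\le\kappa,\qquad2(1-\xi)\ell\pi_\ell\le\kappa\pi_u,\qquad2\big((1-u)\pi_u+\xi\ell\pi_\ell\big)\le\kappa\pi_\ell.\tag{9}$$
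Then for all $m,\tilde m\in\mathcal M$ there are $Q,\tilde Q\in\mathcal J$ with $m-\tilde m=(1+\kappa)(Q-\tilde Q)$.

*Proof.* Apply Lemma 3 to both laws, marking the objects for $\tilde m$ with tildes. By (5) and (9),
$$|a_x|+|\tilde a_x|\le\kappa\pi_u,\qquad|b_x|+|\tilde b_x|\le\kappa\pi_\ell.\tag{10}$$
Put $\sigma_x=a_x-b_x$ and $\zeta_x=\sigma_x-\tilde\sigma_x$, with Jordan decomposition $\zeta_x^+-\zeta_x^-$. The signed measures $\zeta_1$ and $\zeta_0$ have the same total. So we can label $\{i,j\}=\{0,1\}$ such that
$$\varepsilon:=|\zeta_j^+|-|\zeta_i^+|=|\zeta_j^-|-|\zeta_i^-|\ge0.$$
For a probability measure $\nu$ chosen below, let $A$ and $B$ have marginals
$$A^j=\zeta_j^+,\quad A^i=\zeta_i^++\varepsilon\nu,\qquad B^j=\zeta_j^-,\quad B^i=\zeta_i^-+\varepsilon\nu.$$
Then $(A-B)^x=\zeta_x$ for both $x$, so (6) gives
$$D(h+B,\ k+A)=D(\tilde h+A,\ \tilde k+B).\tag{11}$$
We check that the allocation on the left satisfies the conditions of Lemma 1(ii) with $r=1+\kappa$.

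*Masses.* We have $|\zeta_j^-|\le|b_j|+|\tilde a_j|$ and $|\zeta_j^+|\le|a_j|+|\tilde b_j|$. By Lemma 3 and (10),
$$\begin{aligned}|h+B|&\le\pi_u+|a_j|+|\tilde a_j|\le(1+\kappa)\pi_u,\\ |k+A|&\le\pi_\ell+|b_j|+|\tilde b_j|\le(1+\kappa)\pi_\ell.\end{aligned}\tag{12}$$

*Generated data.* First omit the terms in $\nu$. The two components of (11) then exceed $N_1$ and $N_0$ by
$$\delta\sigma_1+u\zeta_1^-+\ell\zeta_1^+\qquad\text{and}\qquad-\delta\sigma_0+(1-u)\zeta_0^-+(1-\ell)\zeta_0^+ .$$
On the positive sets of $\zeta_1$ and $\zeta_0$, respectively, these equal
$$u\sigma_1-\ell\tilde\sigma_1\le ua_1+\ell\tilde b_1\le\lambda_1(\xi)N_1,$$
$$(1-u)\sigma_0-(1-\ell)\tilde\sigma_0\le(1-u)a_0+(1-\ell)\tilde b_0\le\lambda_0(\xi)N_0.$$
On the negative sets the same formulas hold with the two laws exchanged. So without the terms in $\nu$, component $x$ is at most $(1+\kappa)N_x$.

The omitted terms add a multiple of $\nu$ to component $i$. By (12), the total mass of that component, with these terms included, is at most $(1+\kappa)|N_i|$. The multiple is therefore at most the mass of the part of $(1+\kappa)N_i$ that the other terms leave unused. Choose $\nu$ proportional to this unused part, or arbitrarily if it is zero. Then (11) is at most $(1+\kappa)N$.

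Lemma 1(ii) now gives one allocation $(h',k')$ that completes both sides of (11) to $(1+\kappa)N$. With $R=A+B+h'+k'$, both $Q=(m+R)/(1+\kappa)$ and $\tilde Q=(\tilde m+R)/(1+\kappa)$ belong to $\mathcal J$. ∎

If the conclusion of Lemma 4 holds at every $w$ with a common $\kappa$, then integrating $g$ gives $L^M\le(1+\kappa)L^J$.

**Proof of Theorem 4.** Under (1),
$$\delta=\frac{pq(\Lambda^2-1)}{(p+q\Lambda)(q+p\Lambda)},\qquad\pi_u=\frac{q+p\Lambda}{1+\Lambda},\qquad\pi_\ell=\frac{p+q\Lambda}{1+\Lambda},$$
$$\ell\pi_\ell=\frac{p}{1+\Lambda},\qquad(1-u)\pi_u=\frac{q}{1+\Lambda}.$$

*Part 1.* Relabeling the treatments preserves (1), so at each $w$ we may assume $z:=q/p\le1$. Take $\kappa=1$. We always have $\lambda_1(\xi)\le1$, and substitution gives
$$\lambda_0(\xi)-1=\frac{p^2(\Lambda^2-1)}{\Lambda(p+q\Lambda)(q+p\Lambda)}\Big[\xi(\Lambda^2+z\Lambda+1)-1\Big].$$
So (9) reduces to
$$\xi(\Lambda^2+z\Lambda+1)\le1,\qquad2(1-\xi)\le z+\Lambda,\qquad2(z+\xi)\le1+z\Lambda.$$
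Let $\xi=\max\{0,(2-\Lambda-z)/2\}$. The second condition holds by this choice. If $\xi=0$, the first is trivial and the third follows from $z\le1<\Lambda$. If $\xi>0$, the third is equivalent to $(1+z)(1-\Lambda)\le0$, and the first follows from
$$(2-\Lambda-z)(\Lambda^2+z\Lambda+1)=2-\Lambda(\Lambda-1)^2-z(2\Lambda^2-2\Lambda+1)-z^2\Lambda\le2.$$

*Part 2.* Here $u+\ell=1$ and $\pi_u=\pi_\ell=1/2$. Take $\xi=0$ and
$$\kappa=\lambda_1(0)=\lambda_0(0)=u+\ell^2/u=\rho(\Lambda)-1.$$
The last two conditions in (9) both read $2\ell\le u+\ell^2/u$, which holds because $(u-\ell)^2\ge0$.

*Part 3.* We have $p-\ell=pq(\Lambda-1)/(p+q\Lambda)$ and $u-p=pq(\Lambda-1)/(q+p\Lambda)$. The third term in $\Delta$ equals the stated expression, which is smaller than both. Next,
$$(p+q\Lambda)(q+p\Lambda)=pq(\Lambda-1)^2+\Lambda\ge pq(\Lambda+1)^2,$$
with equality at $p=1/2$. Finally, $(\Lambda+1)^2-8(\Lambda-1)=(\Lambda-3)^2$. ∎

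**Proof of Theorem 5.** *Parts 1 and 2.* The table shows that, for both $e\in\{\ell,u\}$,
$$\ell\big(e|y_1|+(1-e)|y_0|\big)\le g(y_1,y_0)\le u\big(e|y_1|+(1-e)|y_0|\big).$$
Since $\mathbb E|Y|=\ell$, Lemma 1(iii) gives $\theta_g(\mathcal J)\subseteq[\ell^2,\ell u]$. The endpoints are attained under unconfoundedness by $Y_0=-Y_1$ and $Y_0=Y_1$, and the interior by their mixtures.

Let $F$ be the common law of $Y$ in the two groups. By (3), the marginal model with parameter $\Lambda'$ requires only that, in each group, the missing potential outcome has a density in $[1/\Lambda',\Lambda']$ with respect to $F$.

For the upper endpoint, let $1<\Lambda'\le\Lambda$. If $Y\ne0$, set the missing outcome equal to $Y$. If $Y=0$, let it be a uniform random sign with probability $(\Lambda'-1)/\Lambda$, and $0$ otherwise. Its density is $\Lambda'$ at $\pm1$ and $1-(\Lambda'-1)/\Lambda\in[1/\Lambda',1]$ at $0$. This distribution is therefore allowed, and
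$$\theta_g=\ell u+\ell^2u(\Lambda'-1)>\ell u.$$
Because the models are nested in $\Lambda'$, this proves part 2. At $\Lambda'=\Lambda$ the excess is $u\ell\delta=uL^J$, so $\beta\ge u$.

For the lower endpoint, let the missing outcome be $-Y$ with probability $1/\Lambda$, and $0$ otherwise. Its density is $1/\Lambda$ at $\pm1$ and $1+(\Lambda-1)/\Lambda^2\in[1,\Lambda]$ at $0$. Here
$$\theta_g=\frac{\ell^2}{\Lambda}+\ell^2u\Big(1-\frac1\Lambda\Big)=\ell^2-\frac{\ell^2}{u}L^J,$$
so $\alpha\ge\ell^2/u$. Theorem 4 gives $\alpha+\beta\le u+\ell^2/u$, so both inequalities are equalities.

*Part 3.* Theorem 4 confines $(\alpha,\beta)$ to the triangle. With the data of the example, $g$ has overshoots $(\ell^2/u,u)$ and $-g$ has overshoots $(u,\ell^2/u)$. The function $y_1$ has overshoots $(0,0)$, because $\mathbb E[Y_1]$ has the same bounds under both assumptions (MPR, Theorem 3), and these bounds are distinct here.

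Now add an independent covariate with three values, and use a nonnegative multiple of one of these three functions in each cell. The endpoints are weighted sums of the cell endpoints. So every convex combination of the three pairs is attained. As $\Lambda\to\infty$, the pairs converge to the vertices of the triangle. ∎

**Proof of Proposition 1.** Under (2), the third term in $\Delta$ is $c(\ell+1-u)=c(1-2c)$, and the other two equal $c$. Also $\pi_u=\pi_\ell=1/2$. With $\xi=0$, condition (9) therefore holds whenever
$$\kappa\ge\max\{1,\ 2\ell,\ 2(1-u)\}=1+2\max\{|p-\tfrac12|-c,\ 0\}.$$
Take the supremum over $w$ and apply Lemma 4. ∎
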